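# A Riemannian Levenberg–Marquardt Method with Doubly Logarithmic Complexity and No Error-Bound Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riemannian Levenberg–Marquardt (RLM) method of Adachi, Okuno and Takeda has a complexity bound of $O(\epsilon^{-3}\log\epsilon^{-1})$. Under a local error bound, it converges quadratically for zero residual and linearly for small residuals. We add an extrapolation step that uses only residuals and Jacobians. The resulting method reaches an $\epsilon$-stationary point in $O(\epsilon^{-2})$ evaluations in the worst case. On every real-analytic problem with a compact level set, and on every polynomial problem in $\mathbb R^n$, it needs only $O(\log\log\epsilon^{-1})$ evaluations, with problem-dependent constants. This requires no error bound, rank condition or small residual, and in the polynomial case a minimizer need not exist. For deterministic methods the doubly logarithmic order is optimal, and it is unattainable if analyticity is relaxed to $C^\infty$ smoothness.

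## 1 Introduction

Least-squares problems on manifolds arise in tensor approximation, matrix completion and geodesic regression. They have the form

$$\min_{x\in\mathcal M}\ f(x):=\tfrac12\|F(x)\|^2, \tag{1.1}$$

where $\mathcal M$ is an $n$-dimensional Riemannian manifold and $F:\mathcal M\to\mathbb R^m$ is continuously differentiable.

For $\mathcal M=\mathbb R^n$, the Levenberg–Marquardt (LM) method has a well-developed global theory [5, 17, 21]. Its best worst-case bound, $O(\epsilon^{-2})$, is optimal among Gauss–Newton-type methods under Lipschitz smoothness [24]. Fast local convergence has been proved under regularity conditions. An error bound gives quadratic convergence at zero residual [22], and the nonzero-residual theory needs further hypotheses [4]. Hölder-type error bounds give superlinear convergence for a restricted range of exponents [2].

Adachi, Okuno and Takeda [1] developed the corresponding theory on manifolds. Their RLM method reaches a point with $\|\operatorname{grad}f\|<\epsilon$ or $f<\epsilon$ in $O(\epsilon^{-3}\log\epsilon^{-1})$ iterations. Under an error bound, it converges quadratically at zero residual. With additional smallness conditions, it converges linearly at nonzero residual. Baran and Bergmann [3] extended the method to robust losses. Without an error bound the method can be slow: on polynomial problems in one variable it may need nearly $\epsilon^{-1}$ iterations (Example 1). We show that a modification of the method avoids this slowdown on analytic problems.

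### 1.1 Our contribution

1. **An RLM method with extrapolation.** Alongside the iteration of [1], the method follows stationary points of a Tikhonov regularization of (1.1). Each successful extrapolation squares the regularization parameter and requires one matrix factorization.

2. **Complexity guarantees.** Let $T(\epsilon)$ be the number of evaluations of $F$ and its Jacobian needed to obtain $\|\operatorname{grad}f\|<\epsilon$.
   - Under the conditions used in the global analysis of [1], $T(\epsilon)=O(\epsilon^{-2})$ (Theorem 1). This part uses a standard counting argument.
   - Our main result, Theorem 2, covers analytic problems with a compact level set and all polynomial problems in $\mathbb R^n$. For almost every center of regularization,
   $$T(\epsilon)\le C_0+2(n+c\,a^2N^2)\log_2\log_2\epsilon^{-1}.$$
   Here $c$ is an absolute constant. One may take $a=2$ in the analytic case, and $a$ bounds the degree in the polynomial case. The integer $N$ is a ramification index that the method need not know. The limiting objective value is no worse than that of the RLM iteration. Corollary 1 gives a deterministic version with no exceptional centers.

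3. **Sharpness.** For deterministic methods, the order $\log\log\epsilon^{-1}$ cannot be lowered, and analyticity cannot be replaced by $C^\infty$ smoothness (Section 5).

Like the time needed to enter the neighborhood in a local convergence theorem, $C_0$ depends on the instance, and we do not estimate it. All results assume exact arithmetic.

The following lines of work are the closest to ours.

- **Path extrapolation.** Extrapolation along penalty trajectories goes back to Fiacco and McCormick [13], and generic homotopy centers to Chow, Mallet-Paret and Yorke [8]. The idea of fitting fractional power series near a singular endpoint is the endgame of Morgan, Sommese and Wampler [18]; see also [20] for interior-point methods. Our predictor uses this idea. We add a conditioning estimate with a universal exponent, a sampling rule that provably stays on one branch, and a globalization by descent. Together these give the evaluation bound.
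- **Descent without an error bound.** On definable functions, bounded gradient sequences have smallest gradient norm $o(1/k)$ [15]. Adaptive stepsizes give nearly linear convergence under fourth-order growth and further regularity [9]. Theorem 2 gives an R-quadratic rate with no restriction on the order of growth.
- **Algebraic methods.** Deflation restores quadratic convergence at singular solutions by means of higher derivatives and rank decisions [14, 16]. For polynomials with given coefficients, Renegar [19] obtained a doubly logarithmic dependence on the accuracy through quantifier elimination. Our method accesses $F$ only through values and Jacobians, makes no rank decisions, and covers non-polynomial maps.

### 1.2 Organization of the paper

Section 2 presents the method. Section 3 proves the worst-case bound, and Section 4 proves the doubly logarithmic bound. Section 5 contains the lower bounds, and Section 6 concludes.

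### 1.3 Notations and terminologies

We regard $\mathcal M$ as an embedded submanifold of some $\mathbb R^D$, whose Euclidean norm is $|\cdot|$. The Riemannian metric is smooth but need not be the induced one. Norms of tangent vectors, residuals and operators are written $\|\cdot\|$.

A retraction is a $C^\infty$ map $R:T\mathcal M\to\mathcal M$ with $R_x(0)=x$ and $\mathrm dR_x(0)=I$. We write $J(x)=\mathrm dF(x)$, so that $\operatorname{grad}f=J^*F$. An *evaluation* is the computation of $(F,J)$ at one point. The starting point $x_0$ is assumed to be nonstationary, and $\mathcal L:=\{x:f(x)\le f(x_0)\}$.

## 2 Proposed Riemannian Levenberg–Marquardt method

### 2.1 Basic iteration and regularized subproblem

The *basic iteration* is that of [1, Algorithm 1], with its flag set to false. Fix $\eta\in(0,1)$, $\beta>1$ and $\mu_0=\mu_{\min}>0$. With $J_k=J(x_k)$ and $g_k=\operatorname{grad}f(x_k)$, compute

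$$\lambda_k=\mu_k\|F(x_k)\|^2,\qquad s_k=-(J_k^*J_k+\lambda_kI)^{-1}g_k,\qquad \rho_k=\frac{f(x_k)-f(R_{x_k}(s_k))}{-\frac12\langle g_k,s_k\rangle}.$$

If $\rho_k\ge\eta$, the iteration is *successful*, and we set $x_{k+1}=R_{x_k}(s_k)$ and $\mu_{k+1}=\max\{\mu_{\min},\mu_k/\beta\}$. Otherwise $x_{k+1}=x_k$ and $\mu_{k+1}=\beta\mu_k$. If $g_k=0$, the sequence stays at $x_k$. The values $f(x_k)$ are nonincreasing, and we denote their limit by $f_\infty$.

For a *center* $z\in\mathbb R^D$ and $\tau>0$, put

$$\psi(x):=\tfrac12|x-z|^2,\qquad \Phi_\tau:=f+\tau\psi=\tfrac12\|F_\tau\|^2,\qquad F_\tau(x):=\big(F(x),\sqrt\tau\,(x-z)\big).$$

Minimizing $\Phi_\tau$ is again a problem of the form (1.1).

**Algorithm 1 (RLM with extrapolation).** Input: $x_0,\eta,\beta,\mu_{\min}$, a center $z$ and an integer $a\ge2$.

1. Run the basic iteration for $F$ until its first success, and let $\Delta>0$ be the decrease obtained. From then on, perform one more basic iteration after each evaluation made in step 2. Below, $x_k$ always denotes the latest iterate of this sequence.
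2. For the stages $q=2,3,\dots$:
   - (a) Set $\tau\leftarrow2^{-q}\Delta/(\Delta+\psi(x_k))$.
   - (b) Starting from $x_k$, run a separate copy of the basic iteration for $F_\tau$ until its iterate $y$ satisfies $\|\operatorname{grad}\Phi_\tau(y)\|\le\tau^{5a}$.
   - (c) Call Algorithm 2 with $(y,\tau,q)$. If it returns $y^+$, set $(y,\tau)\leftarrow(y^+,\tau^2)$ and repeat (c). If it fails, go to the next stage.

Let $(y_\ell,\tau_\ell,q_\ell)$ be the input of the $\ell$-th call of Algorithm 2. We define $T(\epsilon)$ as the total number of evaluations made until some $x_k$ or $y_\ell$ has $\|\operatorname{grad}f\|<\epsilon$.

### 2.2 How to extrapolate

Fix an orthonormal basis $e_1,\dots,e_n$ of $T_y\mathcal M$, and let

$$G_u(s):=\nabla(\Phi_u\circ R_y)(s)=\mathrm dR_y(s)^*\operatorname{grad}\Phi_u(R_y(s)).$$

One value of $G_u$ costs one evaluation.

**Algorithm 2 (extrapolation).** Input: $(y,\tau,q)$.

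1. Set $\sigma=\tau^a$. Define $B$ by $Be_i=\sigma^{-3}(G_\tau(\sigma^3e_i)-G_\tau(0))$, and let $P=(B^*B+\sigma^4I)^{-1}B^*$.
2. For $p=1,2,4,\dots$ with $p\le q$, set $r=13ap$ and do the following.
   - (a) For $j=0,\dots,r$, set $u_j=\tau(1-j\sigma^5/r)$. Obtain $\tilde s_j$ from $s=0$ by $6r$ steps $s\leftarrow s-PG_{u_j}(s)$.
   - (b) For $\nu=1,\dots,p$, let $W$ be the polynomial curve of degree at most $r$ with $W(u_j^{1/\nu})=u_j\tilde s_j$ for all $j$. Set $\hat s=\tau^{-2}W(\tau^{2/\nu})$ and $y^+=R_y(\hat s)$. Return $y^+$ if
   $$\|\operatorname{grad}\Phi_{\tau^2}(y^+)\|\le\tau^{10a}\quad\text{and}\quad\Phi_{\tau^2}(y^+)\le f(x_k)+\frac{\Delta}{q}\,\tau^{1/q}. \tag{2.1}$$
3. If no point has been returned, report failure.

The steps in 2(a) are LM steps for the equation $G_{u_j}=0$. They reuse one matrix, as in multistep LM methods [12]. The factor $u_j$ in 2(b) allows the path to diverge as $\tau\to0$. The numerical exponents are chosen to keep the proofs short and have not been tuned.

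## 3 Analysis on global iteration complexity

**Assumption 1.** $\|J(x)\|\le M$ for all $x\in\mathcal L$.

**Assumption 2.** There are $L,\delta>0$ such that, for $x\in\mathcal L$ and $\|s\|\le\delta$,
$$f(R_x(s))\le f(x)+\langle\operatorname{grad}f(x),s\rangle+\tfrac L2\|s\|^2.$$

Lipschitz smoothness enters the complexity proof of [1] through this inequality. Both assumptions hold if $\mathcal L$ is compact and $F$ is $C^2$. The argument below follows the usual analysis of LM and trust-region methods [5, 6, 21]. Put
$$\kappa:=\max\{L,\|F(x_0)\|^2/\delta^2\},\qquad\Lambda:=\max\{\lambda_0,\beta\kappa\}.$$

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold and $g_k\ne0$. If $\lambda_k\ge\kappa$, then iteration $k$ is successful. Moreover $\lambda_k\le\Lambda$, and a successful iteration satisfies*
$$f(x_k)-f(x_{k+1})\ge\frac{\eta\|g_k\|^2}{2(M^2+\Lambda)}.$$

*Proof.* Let $\pi_k:=-\langle g_k,s_k\rangle=\|J_ks_k\|^2+\lambda_k\|s_k\|^2$. Since $s_k$ minimizes $\|F(x_k)+J_ks\|^2+\lambda_k\|s\|^2$, we have $\lambda_k\|s_k\|^2\le\|F(x_0)\|^2$. If $\lambda_k\ge\kappa$, then $\|s_k\|\le\delta$ and
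$$f(x_k)-f(R_{x_k}(s_k))\ge\pi_k-\tfrac L2\|s_k\|^2\ge\pi_k/2,$$
so $\rho_k\ge1$.

A success does not increase $\lambda_k$, and a failure multiplies a value below $\kappa$ by $\beta$. Hence $\lambda_k\le\Lambda$. The last claim follows from $\pi_k=\langle g_k,(J_k^*J_k+\lambda_kI)^{-1}g_k\rangle\ge\|g_k\|^2/(M^2+\Lambda)$. ∎

**Theorem 1.** *Under Assumptions 1 and 2, for $0<\epsilon\le\|g_0\|$,*
$$T(\epsilon)\le3+\frac{8(M^2+\Lambda)f(x_0)}{\eta\epsilon^2}+2\log_\beta\frac{\Lambda M^2}{\mu_{\min}\epsilon^2}.$$

*Proof.* Suppose that $\|g_i\|\ge\epsilon$ for $i\le k$, and that the first $k$ basic iterations comprise $S$ successes and $U$ failures. Lemma 1 gives $S\le2(M^2+\Lambda)f(x_0)/(\eta\epsilon^2)$. Since $\|F(x_k)\|\ge\epsilon/M$,
$$\mu_{\min}\beta^{U-S}\le\mu_k\le\Lambda M^2/\epsilon^2.$$
Thus $k=S+U\le2S+\log_\beta(\Lambda M^2/(\mu_{\min}\epsilon^2))$. Algorithm 1 reaches $x_{k+1}$ within $2(k+1)+1$ evaluations. Taking the largest such $k$ proves the bound. ∎

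**Remark 1.** Step 2 of Algorithm 1 never alters $\{x_k\}$. Every guarantee for the basic iteration therefore persists, at no more than twice the number of evaluations.

## 4 Analysis on convergence without an error bound

We proceed in three steps.

1. We bound the conditioning of $\Phi_\tau$ for almost every center.
2. We show that the samples in Algorithm 2 approximate a single branch of stationary points.
3. We show that extrapolation along this branch passes the test (2.1).

### 4.1 Assumptions and notations

**Assumption 3.** One of the following holds.

- (a) $\mathcal M$ is a real-analytic submanifold of $\mathbb R^D$, $F$ is real-analytic, and $\mathcal L$ is compact.
- (b) $\mathcal M=\mathbb R^n=\mathbb R^D$ has the Euclidean metric, $R_x(s)=x+s$, and the components of $F$ are polynomials of degree at most $a$.

Case (b) includes CP decomposition and low-rank matrix completion written in factor variables, even when the infimum is not attained.

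Throughout this section only Assumption 3 is imposed. The symbol $O(\cdot)$ refers to $\tau\to0$. Its constants may depend on the problem and on the input of Algorithm 1, but not on $\tau$, $y$ or $q$.

If $\Phi_\tau(x)\le f(x_0)$, then $x\in\mathcal L$ and $\tau\psi(x)\le f(x_0)$. Hence, for $u\in[0,1]$, $\|s\|\le1$ and $i=2,3$,

$$|x|+\|\operatorname{grad}\psi(x)\|=O(\tau^{-1/2}),\quad\|\nabla^2(\psi\circ R_x)(s)\|=O(1),\quad\|\nabla^i(\Phi_u\circ R_x)(s)\|=O(\tau^{1-a}). \tag{4.1}$$

In case (a), all these quantities are bounded by compactness. In case (b), the last estimate holds because $\deg f\le2a$.

We call a set or map *definable* if it is globally subanalytic. This class contains the semialgebraic sets and the restrictions of analytic maps to compact boxes, and it is closed under first-order definitions. We use the following standard facts [10, 11].

- **(D1)** A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable Lebesgue-null subset of $\mathbb R^D$ is nowhere dense.
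- **(D2)** The members of a definable family of sets have a uniformly bounded number of connected components.
- **(D3)** A definable family $(Z_u)_{u>0}$ of finite sets consists, for small $u$, of the pairwise distinct values of finitely many definable curves. For each such curve $\xi$ there is an integer $\nu\ge1$ such that, for small $t>0$, $\xi(t^\nu)$ is a convergent Laurent series with finitely many negative powers.

In case (a), cover $\mathcal L$ by finitely many compact analytic coordinate boxes. This shows that $\mathcal L$ is definable, as are $f$ and its gradient and Hessian in the induced metric on $\mathcal L$. In case (b), all these objects are semialgebraic.

### 4.2 Basic lemmas

**Lemma 2.** *Algorithm 1 makes infinitely many calls of Algorithm 2. Their inputs satisfy $\tau_\ell\le2^{-q_\ell}$, $\tau_\ell\to0$, and*
$$\|\operatorname{grad}\Phi_{\tau_\ell}(y_\ell)\|\le\tau_\ell^{5a},\qquad\Phi_{\tau_\ell}(y_\ell)\le f(x_0),\qquad\limsup_{\ell\to\infty}\Phi_{\tau_\ell}(y_\ell)\le f_\infty. \tag{4.2}$$
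*In particular, $\|\operatorname{grad}f(y_\ell)\|=O(\sqrt{\tau_\ell})$.*

*Proof.* Step 1 terminates because the success criterion of Lemma 1 needs Assumption 2 only at the current point $x_0$. Afterwards $f(x_k)\le f(x_0)-\Delta$.

In step 2(b), we have $\Phi_\tau(x_k)\le f(x_k)+2^{-q}\Delta\le f(x_0)$. The corresponding level set of $\Phi_\tau$ is compact in both cases. The proof of Theorem 1, applied to $F_\tau$, shows that this step terminates. So there are infinitely many calls.

The first two inequalities in (4.2) follow from step 2(b) and (2.1). Each call makes an evaluation, so $\Phi_{\tau_\ell}(y_\ell)\le f(x_{\ell-1})+\Delta/q_\ell$. If $q_\ell\to\infty$, this and $\tau_\ell\le2^{-q_\ell}$ give both limit statements. Otherwise $\tau_\ell$ is eventually squared at every call, and they follow from (2.1).

The last claim follows from (4.1) and $\operatorname{grad}f=\operatorname{grad}\Phi_\tau-\tau\operatorname{grad}\psi$. ∎

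In the next definition and lemma, gradients and Hessians refer to the induced metric, and $\Phi_{\tau,z'}$ denotes $\Phi_\tau$ with center $z'$. Let
$$K_\tau:=\{x\in\mathcal L:|x|\le\tau^{-2/3}\}.$$
By (4.1), $K_\tau$ contains $\{\Phi_\tau\le f(x_0)\}$ for small $\tau$.

**Definition 1.** Let $E_\tau$ be the set of centers $z'$ for which $\Phi_{\tau,z'}$ has a stationary point in $K_\tau$ whose Hessian has an eigenvalue of modulus less than $\tau^{7/4}$. A center $z$ is *regular* if $z\notin E_\tau+[-\tau,\tau]^D$ for all sufficiently small $\tau>0$.

The exponent $7/4$ does not depend on how degenerate $f$ is. This is why the tolerances of the method can be fixed in advance. The next proof uses a variation argument of the kind developed in [23].

**Lemma 3.** *The centers that are not regular form a nowhere dense set of measure zero.*

*Proof.* Fix a cube $Q\subset\mathbb R^D$. For fixed $\tau$, the pairs $(x,z')$ with $\operatorname{grad}\Phi_{\tau,z'}(x)=0$ are those with
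$$z'\in x+\tau^{-1}\operatorname{grad}f(x)+(T_x\mathcal M)^\perp.$$
They form a smooth $D$-dimensional manifold. Its tangent vectors are the solutions of $H\dot x=\tau\Pi_x\dot z'$, where $H$ is the Hessian and $\Pi_x$ is the orthogonal projection onto $T_x\mathcal M$. The projection $(x,z')\mapsto z'$ is thus singular exactly where $H$ is. By Sard's theorem, almost every $z'$ has only nondegenerate stationary points. A nondegenerate stationary point is locally a smooth function of $z'$, with derivative $\tau H^{-1}\Pi_x$.

Let $S_{ij}(z')$ be the sum of $|\partial x^{(j)}/\partial z'_i|$ over the nondegenerate stationary points in $K_\tau$, where $x^{(j)}$ is the $j$-th coordinate. Take a line parallel to the $i$-th axis. By change of variables, the integral of $S_{ij}$ over this line equals $\int_{\mathbb R}\#\Gamma_t\,dt$. Here $\Gamma_t$ is the set of nondegenerate pairs $(x,z')$ with $z'$ on the line and
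$$x\in K_\tau,\qquad x^{(j)}=t,\qquad\partial x^{(j)}/\partial z'_i\ne0.$$

Each $\Gamma_t$ is discrete. By (D2), its cardinality is bounded independently of $t$, $\tau$ and the line. It is empty for $|t|>\tau^{-2/3}$. Therefore $\int_QS_{ij}=O(\tau^{-2/3})$. Almost every $z'\in E_\tau$ satisfies $\sum_{i,j}S_{ij}(z')>\tau\cdot\tau^{-7/4}$, so Markov's inequality gives
$$\operatorname{vol}(E_\tau\cap Q)=O(\tau^{1/12}).$$

Now thicken $E_\tau\cap Q$ by $[-\tau,\tau]$, one coordinate at a time. At each step, (D2) bounds the number of intervals in which a line in that direction meets the current set. Each step thus adds volume $O(\tau)$. Hence the volume of $\widehat E_\tau:=(E_\tau\cap Q)+[-\tau,\tau]^D$ tends to zero.

An interior point of $Q$ that is not regular lies in $\widehat E_\tau$ for arbitrarily small $\tau$. By (D1), it does so for all small $\tau$. Fatou's lemma along any sequence $\tau\to0$ shows that such points form a null set. Since $Q$ was arbitrary, the non-regular centers form a null set. This set is definable, so it is nowhere dense by (D1). ∎

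From now on, $z$ is regular.

**Lemma 4.** *For small $u>0$, the set*
$$Z_u:=\{x:\operatorname{grad}\Phi_u(x)=0,\ \Phi_u(x)\le f(x_0)\}$$
*consists of the pairwise distinct values of finitely many smooth curves, called branches. Each branch $\xi$ has an integer $\nu\ge1$ and a value $v\ge0$ with the following properties.*

1. *In case (a), $\xi(t^\nu)$ extends analytically to $t=0$. In case (b), $t^\nu\xi(t^\nu)$ does.*
2. *$v\le\Phi_u(\xi(u))\le v+O(u^{1/\nu})$ as $u\to0$.*

*Proof.* By regularity, the points of $Z_u$ are nondegenerate and hence isolated. So $Z_u$ is finite by (D2), and (D3) gives the branches. Let $\nu$ be the least integer allowed in (D3). Property 1 follows because $\xi$ is bounded in case (a), while $|\xi(u)|=O(u^{-1/2})$ in case (b).

The function $V(u)=\Phi_u(\xi(u))$ is bounded, and stationarity gives $V'(u)=\psi(\xi(u))\ge0$. Since $V(t^\nu)$ is a bounded convergent Laurent series, it is analytic at $0$. Take $v=V(0+)$. ∎

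Let $N$ be the largest of the integers $\nu$. Fix $\omega\in(0,\Delta/2]$ so that no branch has its value $v$ in $(f_\infty,f_\infty+2\omega]$. We call $(y,\tau)$ *centered* if
$$\|\operatorname{grad}\Phi_\tau(y)\|\le\tau^{5a}\quad\text{and}\quad\Phi_\tau(y)\le f_\infty+\omega.$$
By Lemma 2, $(y_\ell,\tau_\ell)$ is centered for all large $\ell$.

**Lemma 5.** *Let $(y,\tau)$ be centered with $\tau$ sufficiently small, and put $\sigma=\tau^a$ and $I_\tau=[\tau(1-\sigma^5),\tau]$. There are a branch $\xi$ with $v\le f_\infty$ and vectors $s(u)$, $u\in I_\tau$, such that*
$$R_y(s(u))=\xi(u),\qquad\|s(u)\|\le\sigma^3.$$
*The samples in Algorithm 2 satisfy $\|\tilde s_j-s(u_j)\|\le\sigma^{6r}$.*

*Proof.* We first bound the smallest singular value of $A:=\mathrm dG_\tau(0)$. Let $g\in T_y\mathcal M\subset\mathbb R^D$ be the gradient of $\Phi_\tau$ at $y$ in the induced metric. The two metrics are uniformly equivalent on $\mathcal L$, so $|g|=O(\sigma^5)$.

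Put $z'=z+g/\tau$. Up to an additive constant, $\Phi_{\tau,z'}(x)=\Phi_\tau(x)-g^{\mathsf T}x$. Thus $y\in K_\tau$ is an exact stationary point of $\Phi_{\tau,z'}$. Since $|z'-z|\le\tau$, regularity gives $z'\notin E_\tau$.

At a stationary point, the Hessian of the pullback by any retraction equals the Hessian as a bilinear form. Also, $s\mapsto g^{\mathsf T}R_y(s)$ has Hessian $O(\sigma^5)$ at $0$. The smallest singular value of $A$ is therefore at least $c_1\tau^{7/4}-O(\sigma^5)$ for a constant $c_1>0$. As $\sigma\le\tau^2$, it is at least $2\sigma$ for small $\tau$.

Next, for $u\in I_\tau$ and $\|s\|\le\sigma^3$, estimate (4.1) gives
$$\|G_u(0)\|\le2\sigma^5,\qquad\|G_u(s)\|\le1,\qquad\|\mathrm dG_u(s)-A\|=O(\tau\sigma^2),\qquad\|B-A\|=O(\tau\sigma^2).$$
The singular values of $B$ are thus at least $\sigma$. Hence $P$ is invertible, $\|P\|\le\sigma^{-1}$ and $\|I-PB\|\le\sigma^2$. It follows that
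$$\|I-P\,\mathrm dG_u(s)\|\le\sigma^2+O(\tau\sigma)\le\sigma,\qquad\|PG_u(0)\|\le2\sigma^4.$$

Since $3\sigma^4\le\sigma^3$, the map $s\mapsto s-PG_u(s)$ is a $\sigma$-contraction of the ball $\|s\|\le\sigma^3$ into itself. Its fixed point $s(u)$ is a zero of $G_u$ and depends continuously on $u$. The contraction also gives the bound on $\tilde s_j$.

Finally, $\mathrm dR_y(s(u))$ is invertible for small $\tau$, so $R_y(s(u))$ is stationary for $\Phi_u$. Moreover,
$$\Phi_u(R_y(s(u)))\le\Phi_\tau(y)+\sigma^3\le f_\infty+2\omega\le f(x_0).$$
Thus $R_y(s(u))\in Z_u$. The branches are continuous and disjoint, and $I_\tau$ is connected, so these points lie on one branch. Its value satisfies $v\le f_\infty+2\omega$ by Lemma 4. The choice of $\omega$ then gives $v\le f_\infty$. ∎

### 4.3 Quadratic convergence for arbitrary residuals

**Lemma 6.** *There is $\bar\tau>0$ with the following property. If $(y,\tau)$ is centered, $q\ge2N$ and $\tau\le\min\{\bar\tau,2^{-q}\}$, then Algorithm 2 returns a point in a round with $p<2N$.*

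*Proof.* Let $\xi$ be the branch of Lemma 5, with integer $\nu$ and value $v$. Let $p$ be the least power of two with $p\ge\nu$, so that $p<2N\le q$. It suffices to show that the candidate for $(p,\nu)$ satisfies (2.1). Only finitely many triples $(\xi,p,\nu)$ occur, so constants may depend on them.

*Smoothness of the interpolated curve.* Put $t_j=u_j^{1/\nu}$ and $t'=\tau^{2/\nu}$. These numbers lie in $[0,t_0]$. Define
$$\zeta(t):=t^\nu R_y^{-1}(\xi(t^\nu)),\qquad0<t\le t_0.$$
We claim that $\zeta^{(r+1)}$ is bounded independently of $y$ and $\tau$.

In case (a), $R_y^{-1}$ denotes the local inverse, which is jointly smooth in $y$ and its argument near $(\xi(0),\xi(0))$. Both $y$ and $\xi([0,\tau])$ lie within $O(\tau^{1/\nu})$ of $\xi(0)$, so the claim follows from Lemma 4. In case (b), $\zeta(t)=t^\nu\xi(t^\nu)-t^\nu y$. The first term is analytic at $0$, and the second is a polynomial of degree at most $\nu\le r$. The claim follows again.

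*Extrapolation error.* By Lemma 5, $\zeta(t_j)=u_js(u_j)$. Interpolating these exact values gives an error at $t'$ of $O(t_0^{r+1})=O(\tau^{13a})$.

The derivative of $u\mapsto u^{1/\nu}$ is at least $1/\nu$ on $(0,1]$. Hence $|t_i-t_j|\ge t_0\sigma^5/(r\nu)$ for $i\ne j$, and each Lagrange weight at $t'$ has modulus at most $(r\nu)^r\sigma^{-5r}$. The sampling errors therefore contribute $O(\sigma^{-5r}\sigma^{6r})=O(\tau^{13a})$. Dividing by $(t')^\nu=\tau^2$ yields
$$\|\hat s-R_y^{-1}(\xi(\tau^2))\|=O(\tau^{13a-2}),\qquad\operatorname{dist}(y^+,\xi(\tau^2))=O(\tau^{13a-2}). \tag{4.3}$$

*The two tests.* Near $\xi(\tau^2)$, the Hessian of $\Phi_{\tau^2}$ is bounded in case (a). In case (b) it is $O(\tau^{2-2a})$, by (4.1) with $\tau^2$ in place of $\tau$. Since $\xi(\tau^2)$ is stationary, (4.3) gives
$$\|\operatorname{grad}\Phi_{\tau^2}(y^+)\|=O(\tau^{11a}).$$
So the first test holds for small $\tau$.

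Taylor's formula and Lemma 4 give $\Phi_{\tau^2}(y^+)\le v+O(\tau^{1/N})$, and $v\le f_\infty\le f(x_k)$. Since $2N\le q\le\log_2\tau^{-1}$, the slack in the second test satisfies
$$\frac\Delta q\,\tau^{1/q}\ge\frac{\Delta\,\tau^{1/(2N)}}{\log_2\tau^{-1}}.$$
For small $\tau$ this exceeds the term $O(\tau^{1/N})$, so the second test holds as well. ∎

**Theorem 2.** *Suppose that Assumption 3 holds and that $z$ is regular, as is the case for almost every $z$. There are an absolute constant $c$ and constants $\ell_0,C,C_0$, independent of $\epsilon$, such that the following hold.*

1. *Every call $\ell\ge\ell_0$ succeeds. It uses one $n\times n$ factorization and at most $n+ca^2N^2$ evaluations.*
2. *For $\ell\ge\ell_0$, we have $\|\operatorname{grad}f(y_\ell)\|\le C\,2^{-2^{\ell-\ell_0}}$. Moreover, $\limsup_\ell f(y_\ell)\le f_\infty$.*
3. *For $0<\epsilon\le1/2$,*
$$T(\epsilon)\le C_0+2(n+ca^2N^2)\log_2\log_2\epsilon^{-1}.$$
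4. *In case (a), there is a finite set $X^*$ of stationary points of $f$ such that $\operatorname{dist}(y_\ell,X^*)\le C\,2^{-2^{\ell-\ell_0}/N}$ for $\ell\ge\ell_0$.*

*Proof.* By Lemmas 2 and 6, every sufficiently late call with $q_\ell\ge2N$ succeeds. Each failure increases $q$, so there are only finitely many failures.

Every late call ends in a round with $p<2N$. This follows from Lemma 6 if $q_\ell\ge2N$, and from $p\le q_\ell$ otherwise. Forming $B$ takes at most $n+1$ evaluations, and round $p$ takes at most $6r(r+1)+p$, where $r=13ap$. Summing over the powers of two below $2N$ proves part 1.

For $\ell\ge\ell_0$ we have $\tau_{\ell+1}=\tau_\ell^2$, and $\tau_{\ell_0}\le1/4$. Thus $\sqrt{\tau_\ell}\le2^{-2^{\ell-\ell_0}}$, and Lemma 2 gives part 2.

The number of evaluations before call $\ell_0$ is finite and independent of $\epsilon$. By part 2, at most $\log_2\log_2\epsilon^{-1}$ further calls, plus a constant, are needed. The accompanying basic iterations at most double the count. This proves part 3.

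For part 4, let $X^*$ be the set of endpoints $\xi(0)$ of the branches. These points are stationary for $f$ by continuity. Lemmas 4 and 5 give $\operatorname{dist}(y_\ell,X^*)=O(\tau_\ell^{1/N})$. ∎

**Corollary 1.** *Let $z_2,z_3,\dots$ be a fixed sequence in which every point of $\mathbb Q^D$ occurs infinitely often, and use the center $z_q$ in stage $q$. This deterministic method satisfies Theorem 1. On every problem satisfying Assumption 3, it has $T(\epsilon)=O(\log\log\epsilon^{-1})$ as $\epsilon\to0$.*

*Proof.* The proofs of Theorem 1 and of (4.2) are unchanged. By Lemma 3, some $z\in\mathbb Q^D$ is regular. If there were infinitely many stages, Lemma 6 would show that a sufficiently late stage with center $z$ never ends, a contradiction.

So there is a last stage. In it, $q$ and the center are fixed, and each call squares $\tau$ at bounded cost. The estimate $\|\operatorname{grad}f(y_\ell)\|=O(\sqrt{\tau_\ell})$ does not require a regular center, and the claim follows. ∎

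**Remark 2.** In case (a), one may also discard candidates with $\|\hat s\|>\tau^{1/q}$. Lemma 6 is unaffected, because its candidate has $\|\hat s\|=O(\tau^{1/N})$. Then $\operatorname{dist}(y_\ell,y_{\ell+1})\to0$, so part 4 of Theorem 2 gives R-quadratic convergence to a single stationary point.

## 5 Lower bounds

We first show that the basic iteration alone does not satisfy Theorem 2.

**Example 1.** Let $\mathcal M=\mathbb R$, $x_0=1$ and $F(x)=(x^d,1)$ with an integer $d\ge2$. Then $f'(x)=dx^{2d-1}$ and $\lambda_k\ge\mu_{\min}$, so
$$0\le x_k-x_{k+1}\le\min\{x_k/2,\ dx_k^{2d-1}/\mu_{\min}\}.$$
By the mean value theorem, $x_{k+1}^{2-2d}-x_k^{2-2d}$ is bounded. Reaching $f'(x_k)<\epsilon$ therefore takes $\Omega(\epsilon^{-1+1/(2d-1)})$ basic iterations.

In the next two propositions, $w_0,w_1,\dots$ are the points at which an arbitrary deterministic method evaluates $F:\mathbb R\to\mathbb R$ and $F'$. The first adapts the classical argument of Brent, Winograd and Wolfe [7].

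**Proposition 1.** *For every deterministic method there is an analytic $F$, with $f$ having compact level sets, such that $|f'(w_k)|\ge7^{-3^k}$ for all $k$. Thus $\Omega(\log\log\epsilon^{-1})$ evaluations are necessary.*

*Proof.* Let $h(u)=u^2/(1+u^2)$ and $F^{(0)}(x)=x$. Let $w_k$ be the query produced when the earlier queries are answered according to $F^{(k)}$, and set
$$F^{(k+1)}(x)=F^{(k)}(x)\pm4^{-k}\prod_{i<k}h(x-w_i).$$
The sign is that of $F^{(k)}(w_k)$, with either choice if this value is zero.

Since $|h|\le3$ on the strip $|\operatorname{Im}u|\le1/2$, the limit $F$ is analytic. On $\mathbb R$ we have $|h|,|h'|\le1$, so $|F'-1|\le\sum_kk4^{-k}<1/2$. In particular, the level sets are compact. All terms added after $F^{(k+1)}$ have a double zero at $w_k$, so the $w_k$ are indeed the queries made on $F$.

Put $\delta_k=4^{-k}\prod_{i<k}(\delta_i^2/10)$, so that $\delta_0=1$ and $\delta_{k+1}=\delta_k^3/40$. We show by induction that $|F(w_k)|\ge\delta_k$. If this failed first at $k$, then for $i<k$ we would have $|F(w_k)-F(w_i)|\ge\delta_i/2$. This gives $|w_k-w_i|\ge\delta_i/3$ and $h(w_k-w_i)\ge\delta_i^2/10$. The choice of sign then yields $|F(w_k)|\ge\delta_k$, a contradiction.

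Finally, $|f'(w_k)|\ge\delta_k/2=\frac12\,40^{-(3^k-1)/2}\ge7^{-3^k}$. ∎

**Proposition 2.** *For every deterministic method there is $F\in C^\infty$, with $f$ having compact level sets, on which $\Omega(\log\epsilon^{-1}/\log\log\epsilon^{-1})$ evaluations are necessary.*

*Proof.* We use a bisection adversary. Let $\phi$ be smooth, odd and nondecreasing, with $\phi=0$ on $[-2,2]$, $\phi'>0$ on $(2,16)$ and $\phi=1$ on $[16,\infty)$. For a sequence with $\theta_0=0$ and $|\theta_{i+1}-\theta_i|\le2^{-i}$, put
$$F(x)=|x|\phi(x)+\sum_{i\ge0}\frac{\phi(2^i(x-\theta_i))}{i!}.$$
This function is $C^\infty$, and $|F(x)|\to\infty$ as $|x|\to\infty$. Every term is nondecreasing. Every term also vanishes at $x^*=\lim\theta_i$, because $2^i|x^*-\theta_i|\le2$.

When $w_k$ is queried, let $j=5k$ and choose $\theta_{j+1}=\dots=\theta_{j+5}=\theta_j\pm2^{-j}$ at distance at least $2^{-j}$ from $w_k$. All later $\theta_i$, and $x^*$, lie on the same side of $w_k$ at distance at least $30\cdot2^{-j-5}$. The terms with $i>j+5$ are thus known constants near $w_k$. So $F(w_k)$ and $F'(w_k)$ do not depend on later choices.

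If $|w_k-x^*|\ge10$, the first term bounds both $|F(w_k)|$ and $F'(w_k)$ below by a positive constant. Otherwise, some $i\le j+5$ has $2^i|w_k-x^*|\in[5,10]$, and hence $2^i|w_k-\theta_i|\in[3,12]$. Both quantities are then at least a constant times $1/i!$.

In either case $|f'(w_k)|\ge c_2/((5k+5)!)^2$ for a constant $c_2>0$, which implies the claim. ∎

## 6 Conclusion

Extrapolation along a Tikhonov path gives an RLM method with worst-case complexity $O(\epsilon^{-2})$. On analytic problems with a compact level set and on all polynomial problems, its complexity is $O(\log\log\epsilon^{-1})$, without an error bound or a restriction on the residual.

Three questions remain open: whether the dependence on $N$ is necessary, whether a comparable bound holds uniformly over families of data, and how to carry out the extrapolation stably in floating-point arithmetic.
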